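# Information Content of Minibatch Noise in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an interpolating minimum, the strength of minibatch noise is proportional to the loss. Ziyin et al. (2022) showed that this noise imposes a dimension-dependent stability condition even on Newton's method, and suggested that many other algorithms are affected in the same way. We determine how far any algorithm can escape this limit. For Gaussian linear regression in dimension $D$ with batch size $S$, the best exponential rate of convergence obtainable from minibatch gradients is
$$(1+o(1))\left[\log\left(1+\frac SD\right)+\frac{\log D}{D}\right]$$
per step, uniformly in $S$ as $D\to\infty$. The lower bound on the loss allows unlimited memory, computation and precision, and it holds almost surely. The first term is the rate of damped Newton's method. The second is information carried by the strength of the noise itself, and we construct an algorithm that collects both. As a result, (1) damped Newton's method is asymptotically optimal among all gradient-based algorithms exactly when $S\gg\log D$, (2) at batch size one it can be beaten by a factor of $\log D$ and no more, and (3) the optimal speed is linear in the batch size only for $\log D\ll S\ll D$.

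## 1 Introduction

An optimizer such as stochastic gradient descent (SGD) sees the data only through the average gradient of each minibatch. Ziyin et al. (2022) computed the noise in this average for linear regression and solved the resulting discrete-time dynamics. They found that perfect knowledge of the Hessian does not remove the effect of the noise: damped Newton's method (DNM) is stable only at learning rates below $2S/(S+D+1)$. Their Sec. 6.4 suggests that such a dependence on the dimension is common to a broad class of minibatch algorithms.

A covariance calculation cannot settle this suggestion, because an algorithm may process its gradients nonlinearly. Counting samples cannot settle it either, because $D$ noiseless samples determine the minimum exactly. There is also a reason to doubt it. If the strength of the noise is proportional to the loss, then the noise tells the algorithm how far away the minimum is.

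We show that the suggestion is true for all algorithms above a batch size of order $\log D$, and that below this size it fails by a factor we determine. Our **contributions** are: (1) a lower bound on the loss of every algorithm that uses minibatch gradients; (2) an algorithm that reads the noise strength and matches this bound, including the leading constant; (3) the number of steps needed for every target accuracy, up to constant factors. Sec. 2 fixes the setting and Sec. 3 reviews the literature, which Table 1 summarizes. Sec. 4 treats linear algorithms and gives a first example that beats them. Sec. 5 contains the main theorems, and Sec. 6 draws consequences. Proofs are in the appendix.

**Table 1:** Lower bounds for stochastic optimization and control.

| Algorithms | Noise chosen by the analyst | Scalar multiplicative noise | Gaussian minibatch noise in dimension $D$ |
|---|---|---|---|
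| Specific linear methods | | | Ziyin et al. (2022); Morwani et al. (2026) |
| Bounded memory | | | Sharan et al. (2019); OpenAI (2026) |
| Unrestricted | Raginsky & Rakhlin (2011); Agarwal et al. (2012); Woodworth & Srebro (2021) | Ding et al. (2019) | **Theorems 1–3** |

## 2 Background

The inputs are $x\sim\mathcal N(0,A)$ in $\mathbb R^D$, with $D\ge2$ and $A$ positive definite. The labels are $\mathbf u^{\rm T}x$ for an unknown $\mathbf u$. The loss is $L(\mathbf w)=\frac12(\mathbf w-\mathbf u)^{\rm T}A(\mathbf w-\mathbf u)$. Step $t$ draws $S$ fresh samples and returns
$$\hat{\mathbf g}_t=\frac1S\sum_{i=1}^S x_ix_i^{\rm T}\mathbf e_t,\qquad \mathbf e_t:=\mathbf w_t-\mathbf u .$$
This is the infinite-data model of Ziyin et al. (2022, Sec. 4.2) without label noise.

**Definition 1.** A *gradient-based algorithm* chooses each $\mathbf w_t$ as a measurable function of $\hat{\mathbf g}_0,\dots,\hat{\mathbf g}_{t-1}$ and an independent random seed. It may use $A$, $D$ and $S$. It is *linear* if $\mathbf w_t=\mathbf c_t+\sum_{k<t}\Lambda_{tk}\hat{\mathbf g}_k$ for deterministic vectors $\mathbf c_t$ and matrices $\Lambda_{tk}$.

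Linear algorithms include SGD with any schedule of matrix learning rates, momentum, weight decay and averaging. Adam, Shampoo and gradient clipping are nonlinear examples.

Since $A$ is known, the substitution $\mathbf w\to A^{1/2}\mathbf w$, $\hat{\mathbf g}\to A^{-1/2}\hat{\mathbf g}$ reduces the problem to $A=I_D$. We make this substitution throughout, so that $2L(\mathbf w_t)=|\mathbf e_t|^2$.

**Definition 2.** The *optimal error* and the *optimal rate* are
$$\mathcal E_T:=\inf_{\text{algorithms}}\ \sup_{|\mathbf u|\le1}\mathbb E|\mathbf e_T|^2,\qquad R(D,S):=\limsup_{T\to\infty}\frac1T\log\frac1{\mathcal E_T}.$$

All our bounds on $R$ also hold for the limit inferior. Logarithms are natural unless marked.

## 3 Related Works

**Limits of Specific Optimizers.** Ziyin et al. (2022) solve for the stationary fluctuation of SGD with momentum and a matrix learning rate. Kidambi et al. (2018) give regression problems on which momentum does not improve on SGD. Morwani et al. (2026) work in our model and bound the rates of heavy ball and accelerated SGD at each batch size. These results all concern linear algorithms.

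**Lower Bounds for All Algorithms.** Information-theoretic oracle bounds go back to Nemirovski & Yudin (1983); see also Raginsky & Rakhlin (2011) and Agarwal et al. (2012). Their stochastic oracles have noise that persists at the minimum. Woodworth & Srebro (2021) treat minibatches under interpolation for worst-case distributions. Their noise term comes from counting samples, and it vanishes once the sample size exceeds the condition number. Braverman et al. (2020) treat exact gradients with an unknown Hessian, and our Theorem 3 uses a rotation-invariance argument in their spirit. For noiseless Gaussian regression, Sharan et al. (2019) and OpenAI (2026) prove bounds that grow with the accuracy, but only under a memory constraint. To our knowledge, no such bound was known for minibatch gradients in this model with unrestricted memory.

**Control under Multiplicative Noise.** The closest work in method is Ding et al. (2019), on a scalar state observed through multiplicative noise. They show that memory does not help linear controllers, that a nonlinear controller does better, and that no controller can stabilize arbitrarily fast growth. They do not determine the optimal rate. We borrow their idea of giving the algorithm coarse side information about the size of the state. The dependence on $D$ and $S$, the $\log D$ term, and the matching of the two bounds are new here.

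## 4 Linear Algorithms and the Noise Strength

### 4.1 Key Previous Results

**Proposition 1** (Ziyin et al., 2022, Lemma 1 and its proof). *Given $\mathbf e=\mathbf w-\mathbf u$, the minibatch gradient has mean $\mathbf e$ and covariance*
$$C(\mathbf w)=\frac1S\left(\mathbf e\mathbf e^{\rm T}+|\mathbf e|^2I_D\right).$$

In our coordinates, DNM is $\mathbf w_{t+1}=\mathbf w_t-\lambda\hat{\mathbf g}_t$. One step multiplies the expected loss by $(1-\lambda)^2+\lambda^2(D+1)/S$. This gives the stability condition in Sec. 1, and the best learning rate is $\lambda=S/(S+D+1)$.

### 4.2 Optimality of DNM among Linear Algorithms

**Proposition 2.** *Every linear algorithm satisfies*
$$\sup_{|\mathbf u|\le1}\mathbb E|\mathbf e_T|^2\ge\left(1+\frac S{D+1}\right)^{-T}.$$
*DNM with $\mathbf w_0=0$ and $\lambda=S/(S+D+1)$ attains equality.*

This is a standard linear estimation argument, of the kind familiar from feedback coding (Schalkwijk & Kailath, 1966). It shows that any improvement must be nonlinear.

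### 4.3 The Strength of a Single Gradient

To see what a linear algorithm misses, we need the whole distribution of the gradient. Write $n:=S+D-1$ and $\hat{\mathbf e}:=\mathbf e/|\mathbf e|$.

**Lemma 1.** *Let $\mathbf e\neq0$. The minibatch gradient can be represented as*
$$S\hat{\mathbf g}=|\mathbf e|\sqrt q\,\mathbf z,\qquad \mathbf z=\sqrt q\,\hat{\mathbf e}+(I_D-\hat{\mathbf e}\hat{\mathbf e}^{\rm T})\xi,\tag{1}$$
*with independent $q\sim\chi^2_S$ and $\xi\sim\mathcal N(0,I_D)$. The direction $\mathbf v:=\hat{\mathbf g}/|\hat{\mathbf g}|$ has density proportional to $(\mathbf v^{\rm T}\hat{\mathbf e})^{S-1}$ on the hemisphere $\mathbf v^{\rm T}\hat{\mathbf e}>0$, and $B:=(\mathbf v^{\rm T}\hat{\mathbf e})^2\sim{\rm Beta}(\frac S2,\frac{D-1}2)$. The variable $Q:=|\mathbf z|^2\sim\chi^2_n$ is independent of $\mathbf v$, and*
$$S|\hat{\mathbf g}|=Q\,\mathbf v^{\rm T}\mathbf e.\tag{2}$$

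When $S\ll D$, the gradient is almost entirely noise. However, $Q/n$ is close to one, so Eq. (2) says that the length of the gradient measures the error along $\mathbf v$. The observable number $y:=\mathbf v^{\rm T}\mathbf w-S|\hat{\mathbf g}|/n$ satisfies
$$y=\mathbf v^{\rm T}\mathbf u+\varepsilon,\qquad \varepsilon=\left(1-\frac Qn\right)\mathbf v^{\rm T}\mathbf e,\qquad \mathbb E[\varepsilon^2\mid\mathbf e]=\frac{2S}{n^2}|\mathbf e|^2.\tag{3}$$
Each gradient therefore supplies an accurate linear equation for $\mathbf u$. Solving these equations already beats DNM.

**Proposition 3.** *Let $S=1$ and $m\ge D+2$. Take $m$ gradients at one point $\mathbf w\ne\mathbf u$, and let $\mathbf w'$ be the least-squares solution of the equations $\mathbf v_i^{\rm T}\mathbf w'=y_i$. Then*
$$\mathbb E L(\mathbf w')\le\frac{2}{m-D-1}L(\mathbf w).$$

For $D=1000$ and $m=1301$, this divides the expected loss by at least 150. By Proposition 2, no linear algorithm can guarantee a factor of 3.7 with the same number of gradients.

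## 5 Speed Limit for Generic Algorithms

### 5.1 Lower Bound

The lower bound allows some additional information. After each step, the algorithm may receive $p\ge0$ *extra bits*, which can depend arbitrarily on $\mathbf u$ and on all samples drawn so far. Definition 1 is the case $p=0$.

**Theorem 1** (Speed limit). *Let $D\ge2$ and $S\ge1$, let $\mathbf u$ be uniform on the unit ball, and set*
$$\overline R:=\frac{D\log(1+S/D)+\log D+2p\log2+13}{D-1}.$$
*Every gradient-based algorithm with $p$ extra bits per step satisfies, for all $T$,*
$$\log\mathbb E|\mathbf e_T|^2\ \ge\ \mathbb E\log|\mathbf e_T|^2\ \ge\ -T\overline R-\frac{2\log(3D)}{D-1}.$$
*Moreover, $\liminf_{T\to\infty}T^{-1}\log|\mathbf e_T|^2\ge-\overline R$ almost surely.*

The direction of a gradient carries at most about $\frac D2\log(1+S/D)$ nats about $\mathbf u$. Its length carries at most about $\frac12\log n$ nats, provided that $|\mathbf e_t|$ is already known within a factor of two. Without this proviso, the information in one length is unbounded. The proof shows that supplying the scale is cheap on average over the run, however the algorithm moves.

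*Remark.* With independent Gaussian label noise, Theorem 1 holds with $D+1$ in place of $D$ in the numerator of $\overline R$. See Appendix B.4.

### 5.2 A Matching Algorithm

Proposition 3 and DNM each collect one of the two main terms in $\overline R$. To collect both, we let a window of recent equations determine some directions, and run DNM on the remaining ones with a larger learning rate. Projection onto a window of equations is the idea of the affine projection algorithm (Ozeki & Umeda, 1984). Here the equations have to be inferred from the noise.

A rough calculation motivates the construction. An equation stays useful until the loss has fallen by a factor of about $D$, which takes $m\approx(\log D)/R$ steps. DNM on the other $D-m$ directions has rate $R\approx S/(D-m)$. Solving these two relations gives $R\approx(S+\log D)/D$.

**Definition 3** (Windowed DNM). Fix integers $b,K$ and a threshold $\delta>0$. In round $j=0,1,\dots$, take $b$ gradients at the point $\mathbf w^{(j)}$, and call their mean $\bar{\mathbf g}_j$. Set $\mathbf w^{(0)}=\dots=\mathbf w^{(K)}=0$. For $j\ge K$:

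1. Stack the $m=Kb$ directions $\mathbf v^{\rm T}$ from rounds $j-K,\dots,j-1$ into $V_j\in\mathbb R^{m\times D}$, and the corresponding numbers $y$ into $\mathbf y_j$.
2. Obtain $\tilde V_j$ from $V_j$ by setting the singular values below $\delta$ to zero. Let $P_j$ be the orthogonal projection onto $\ker\tilde V_j$, and let $d_j$ be its rank.
3. With $+$ denoting the pseudoinverse, set
$$\mathbf w^{(j+1)}=\tilde V_j^+\mathbf y_j+P_j\left(\mathbf w^{(j)}-\lambda_j\bar{\mathbf g}_j\right),\qquad\lambda_j=\frac{bS}{bS+d_j+1}.$$

If a gradient vanishes, the algorithm stays at its current point forever.

**Theorem 2** (Attaining the limit). *There is an absolute constant $D_0$ with the following property. For $D\ge D_0$ and $S\le(\log D)^2$, windowed DNM with the parameters in Eq. (9) satisfies, for all $\mathbf u$ and $T$,*
$$\mathbb E|\mathbf e_T|^2\le|\mathbf u|^2\exp\left[-\underline R\,(T-D)\right],\qquad \underline R:=\frac{S+\log D-10\log\log D-1}{D}.$$

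For larger batches, DNM itself suffices. Together, the bounds give our main result.

**Corollary 1** (Optimal rate). *As $D\to\infty$, uniformly over all $S\ge1$,*
$$R(D,S)=\left(1+O\!\left(\frac{\log\log D}{\log D}\right)\right)\left[\log\left(1+\frac SD\right)+\frac{\log D}D\right].$$

### 5.3 Short Training Runs

Both of our nonlinear algorithms collect many equations before they move. A delay of order $D$ is unavoidable for any gain beyond a constant factor, even if loss values are available.

**Theorem 3** (Short runs). *Let $\mathbf u$ be uniform on the unit sphere. Suppose that each step reveals the gradient, the exact minibatch loss and the exact population loss. If $D':=D-2T-2\ge1$, then every algorithm satisfies*
$$\mathbb E|\mathbf e_T|^2\ge\left[\left(1+\frac1{D'}\right)\left(1+\frac S{D'}\right)\right]^{-T}.$$

**Corollary 2** (Every accuracy). *Let $T(\epsilon):=\min\{T:\mathcal E_T\le\epsilon\}$. For $D$ above an absolute constant, all $S\ge1$ and all $0<\epsilon\le\frac12$,*
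$$T(\epsilon)\asymp1+\min\left\{\frac{\log(1/\epsilon)}{\log(1+S/D)},\ \ D+\frac{D\log(1/\epsilon)}{\log D}\right\},$$
*where $\asymp$ hides absolute constants.*

## 6 Applications

### 6.1 Second-order and Adaptive Methods

By Corollary 1, the rate of DNM is $(1-o(1))R(D,S)$ if and only if $S/\log D\to\infty$. In that regime, no adaptive preconditioner, clipping rule or learned optimizer that uses only gradients can improve even the leading constant. For $S=o(D)$, the best possible speedup over DNM is asymptotically $1+(\log D)/S$.

### 6.2 The Batch-Size Scaling Law

Linear scaling asks that the progress per sample, $R/S$, be independent of $S$. Ziyin et al. (2022, Sec. 6.5) explain why the corresponding rule for SGD fails at small batch sizes and large learning rates. The optimal algorithm also has two points of failure, since $R/S\sim1/D$ exactly when $\log D\ll S\ll D$. At $S=1$, each sample is worth about $\log D$ times as much as it is in this range. Averaging gradients before the optimizer sees them forfeits that factor.

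### 6.3 Normalized Gradients

The $\log D$ term resides entirely in the length of the gradient.

**Proposition 4.** *If an algorithm sees only the directions $\mathbf v_t$, then Theorem 1 holds with*
$$\overline R=\log\left(1+\frac{S-1}{D-1}\right)+\frac{2\log2}{D-1}.$$

### 6.4 Loss Values

The minibatch loss equals $\frac12\hat{\mathbf g}^{\rm T}(\mathbf w-\mathbf u)$, so its exact value gives an exact linear equation for $\mathbf u$. Any $D$ gradients at a point $\mathbf w\ne\mathbf u$ are almost surely linearly independent, so $D$ such steps find the minimum. Finite precision restores the speed limit: by Theorem 1, reporting the loss to $p$ bits raises the bound by only $2p\log2/(D-1)$. In these units, the noise strength is worth $\frac12\log_2D$ bits per step.

### 6.5 Memory

Windowed DNM stores $O(D^2)$ real numbers. OpenAI (2026) shows that a learner with $O(D^2)$ bits needs $\Omega(D\log(1/\epsilon))$ noiseless Gaussian samples to reach angular error $\epsilon\le1/10$. At $S=1$, a memory of at least quadratic size is therefore necessary for the logarithmic gain.

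## 7 Outlook

We have found the optimal rate for Gaussian linear regression to leading order. The second-order term remains open. We did not optimize the constants in Theorem 2, and its $D_0$ is very large, although Proposition 3 shows that a gain is present at ordinary dimensions. Our algorithms need the input covariance, as DNM does.

The Gaussian assumption matters for the lower bound. If $S=1$ and the inputs are uniform on a sphere, then $Q$ in Eq. (2) is constant and $D$ gradients determine $\mathbf u$. Extending the rate formula to other input distributions and to nonlinear models is a natural next problem.

## A Proofs in Sec. 4

### A.1 Proof of Proposition 2

Let $\mathbf u$ be uniform on the unit sphere, so that its covariance is $I_D/D$. Put $\eta_k=\hat{\mathbf g}_k-\mathbf e_k$ and $\Sigma_k=\mathbb E[\mathbf e_k\mathbf e_k^{\rm T}]$. By Proposition 1, the vectors $\mathbf u,\eta_0,\eta_1,\dots$ are centered and pairwise uncorrelated, and $\eta_k$ has covariance $C_k=(\Sigma_k+{\rm Tr}[\Sigma_k]I_D)/S$.

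By induction, $\mathbf w_t$ is a deterministic affine function of the vectors $\mathbf w_k-\hat{\mathbf g}_k=\mathbf u-\eta_k$ for $k<t$. Its error matrix is therefore at least that of the best affine estimator:
$$\Sigma_t\succeq\Big(DI_D+\sum_{k<t}C_k^{-1}\Big)^{-1}.$$
Let $a=S/(D+1)$, and suppose that $\Sigma_k\succeq(1+a)^{-k}I_D/D$ for all $k<t$. Then $C_k^{-1}\preceq Da(1+a)^kI_D$, and summing gives $\Sigma_t\succeq(1+a)^{-t}I_D/D$. Taking the trace proves the bound. Equality for DNM follows from Sec. 4.1. $\square$

### A.2 Proof of Lemma 1

Write $x_i=s_i\hat{\mathbf e}+x_i^\perp$ with $x_i^\perp\perp\hat{\mathbf e}$, and let $q=\sum_is_i^2$. Then
$$S\hat{\mathbf g}=|\mathbf e|\Big(q\hat{\mathbf e}+\sum_is_ix_i^\perp\Big).$$
Given the $s_i$, the last sum is $\mathcal N(0,q(I_D-\hat{\mathbf e}\hat{\mathbf e}^{\rm T}))$. This proves Eq. (1).

Since $\mathbf z^{\rm T}\hat{\mathbf e}=\sqrt q$, the vector $\mathbf z$ has density
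$$\text{const}\cdot(\mathbf z^{\rm T}\hat{\mathbf e})^{S-1}\,\mathbf 1\{\mathbf z^{\rm T}\hat{\mathbf e}>0\}\exp(-|\mathbf z|^2/2),\tag{4}$$
where the constant does not depend on $\mathbf e$. This density factorizes in polar coordinates, which gives the laws of $\mathbf v$ and $Q$ and their independence. Finally, $B=q/Q$ and $S|\hat{\mathbf g}|=|\mathbf e|\sqrt{qQ}=Q\,\mathbf v^{\rm T}\mathbf e$. $\square$

### A.3 Proof of Proposition 3

Let $H=\sum_i\mathbf v_i\mathbf v_i^{\rm T}$. By Eq. (3) with $n=D$,
$$\mathbf w'-\mathbf u=H^{-1}\sum_i(1-Q_i/D)\,\mathbf v_i\mathbf v_i^{\rm T}\mathbf e.$$
This is unchanged by sign flips of the $\mathbf v_i$, so we may take them uniform on the sphere. Averaging over the independent $Q_i$ gives
$$\mathbb E|\mathbf w'-\mathbf u|^2=\frac2D\,\mathbb E\sum_i(\mathbf v_i^{\rm T}\mathbf e)^2|H^{-1}\mathbf v_i|^2=\frac{2|\mathbf e|^2}{D^2}\,\mathbb E\,{\rm Tr}[H^{-1}].$$
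For the second equality, the expectation does not depend on the direction of $\mathbf e$, so we may average over that direction.

The matrix $W=\sum_iQ_i\mathbf v_i\mathbf v_i^{\rm T}$ is standard Wishart with $m$ degrees of freedom, so $\mathbb E\,{\rm Tr}[W^{-1}]=D/(m-D-1)$. Its conditional mean given the $\mathbf v_i$ is $DH$. Convexity of the trace of the inverse gives $\mathbb E\,{\rm Tr}[H^{-1}]\le D^2/(m-D-1)$. $\square$

## B Proof of Theorem 1

We condition on the seed. The plan is to compare the true experiment with one in which the observations are independent of $\mathbf u$.

### B.1 Revealing the Scale

Before gradient $t$, we reveal an integer $j_t$, defined recursively by
$$a_t=\min\Big\{|\mathbf w_t|+1,\ \min_{k<t}\big(|\mathbf w_t-\mathbf w_k|+s_k\big)\Big\},\qquad j_t=\Big\lfloor\log_2\frac{a_t}{|\mathbf e_t|}\Big\rfloor,\qquad s_t=2^{-j_t}a_t.$$
We check in Appendix B.2 that $\mathbf e_t\ne0$ almost surely. The numbers $a_t$ and $s_t$ are functions of the revealed observations, and $|\mathbf e_t|\le s_t<2|\mathbf e_t|$. The triangle inequality gives $a_t\ge|\mathbf e_t|$, so $j_t\ge0$.

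Let $\Delta_t=\min\{1,|\mathbf e_0|,\dots,|\mathbf e_{t-1}|\}$, with $\Delta_0=1$. We have $|\mathbf w_t-\mathbf w_k|+s_k\le|\mathbf e_t|+3|\mathbf e_k|$ and $|\mathbf w_t|+1\le|\mathbf e_t|+2$. Hence
$$\frac{a_t}{|\mathbf e_t|}\le1+\frac{3\Delta_t}{|\mathbf e_t|}\le\frac{4\Delta_t}{\Delta_{t+1}}.$$
These ratios telescope, so
$$\sum_{t<T}j_t\le2T+\log_2(1/\Delta_T).\tag{5}$$

### B.2 The Likelihood Ratio

Let $\mathbb P$ be the joint law of $\mathbf u$ and all observations, including the $j_t$. Define a reference law $\mathbb P_0$ in which $\mathbf u$ has the same prior. Under $\mathbb P_0$, the observations at step $t$ are drawn without reference to $\mathbf u$:

- $j_t=j\ge0$ with probability $(1-2^{-1/2})2^{-j/2}\ge\frac14 2^{-j/2}$;
- $\mathbf v_t$ is uniform on the sphere;
- $S|\hat{\mathbf g}_t|$ is exponential with mean $s_t\sqrt{Sn}$;
- the extra bits are uniform.

The quantities $\mathbf w_t,a_t,s_t$ are computed from the observations as before.

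Under $\mathbb P_0$, $\mathbf w_t$ is independent of $\mathbf u$, so $\mathbf e_t\ne0$ almost surely. Suppose that $\mathbb P\ll\mathbb P_0$ for the first $t$ steps. Then $\mathbf e_t\neq0$ under $\mathbb P$ as well, and Lemma 1 extends the absolute continuity by one step. So the density $Z_T=d\mathbb P/d\mathbb P_0$ for the first $T$ steps exists. We bound its factors $\mathbb P$-almost surely.

*Scales and bits.* By Eq. (5), the scales contribute at most $8^T\Delta_T^{-1/2}$ in total. The bits contribute at most $2^p$ per step.

*Directions.* Step $t$ contributes $cB_t^{(S-1)/2}$, where $c$ normalizes the density in Lemma 1 with respect to the uniform law on the sphere.

*Lengths.* By Eq. (2), given $\mathbf u$, the past and $\mathbf v_t$, the variable $\log(S|\hat{\mathbf g}_t|)$ is a translate of $\log Q_t$. By Stirling's inequality, its density is at most
$$\frac{(n/2)^{n/2}\exp(-n/2)}{\Gamma(n/2)}\le\sqrt{\frac n{4\pi}}.$$
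Its density under $\mathbb P_0$, at the observed value, is $\zeta_t\exp(-\zeta_t)$, where
$$\zeta_t=\frac{|\mathbf e_t|}{s_t}\sqrt{\frac{q_t}S\cdot\frac{Q_t}n}.$$
Put $\phi(x)=x-\log x$. Since $\frac12<|\mathbf e_t|/s_t\le1$, the AM–GM inequality gives
$$\phi(\zeta_t)\le\log2+\tfrac12\phi(q_t/S)+\tfrac12\phi(Q_t/n).$$

Multiplying the factors yields
$$Z_T\le\Delta_T^{-1/2}\exp\sum_{t<T}\iota_t,\tag{6}$$
where
$$\iota_t=\log\big(cB_t^{(S-1)/2}\big)+\tfrac12\log\frac n{4\pi}+\tfrac12\phi(q_t/S)+\tfrac12\phi(Q_t/n)+(p+4)\log2.$$
The conditional law of $(q_t,Q_t)$ given $\mathbf u$ and the past is fixed, and $B_t=q_t/Q_t$. So the $\iota_t$ are i.i.d. and integrable.

### B.3 The Information per Step

Let $\nu=(D-1)/2$ and $\Psi(x)=\log\Gamma(x)-\log\Gamma(x+\nu)$. For a uniform direction, $B\sim{\rm Beta}(\frac12,\nu)$, so $\log c=\log2+\Psi(\frac12)-\Psi(\frac S2)$. Under $\mathbb P$, we have $\mathbb E\log B=\Psi'(\frac S2)$. Integration by parts gives
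$$\mathbb E\log\big(cB^{(S-1)/2}\big)=\log2+\int_0^{(S-1)/2}x\,\Psi''(x+\tfrac12)\,dx.$$
The integral formula for the trigamma function shows that
$$\Psi''(x+\tfrac12)=\int_0^\infty\frac{s}{2\sinh(s/2)}\exp(-xs)\big(1-\exp(-\nu s)\big)\,ds\le\frac1x-\frac1{x+\nu}.$$
Therefore
$$\mathbb E\log\big(cB^{(S-1)/2}\big)\le\log2+\frac{D-1}2\log\left(1+\frac{S-1}{D-1}\right).\tag{7}$$

The digamma bound $\psi(x)\ge\log x-1/x$ gives $\mathbb E\phi(\chi_k^2/k)\le1+2/k\le3$. Since $6\log2+3-\frac12\log(4\pi)<6$, we obtain
$$2(\mathbb E\iota_0+\log2)\le(D-1)\log\left(1+\frac{S-1}{D-1}\right)+\log n+2p\log2+12\le(D-1)\overline R.$$
The last step uses $\log(1+\frac{S-1}{D-1})\le\log(1+\frac SD)+\frac1{D-1}$ and $\log n\le\log D+\log(1+\frac SD)$.

### B.4 The Volume Bound

For fixed $\mathbf w$, the integral of a decreasing function of $|\mathbf w-\mathbf u|$ over a unit ball is largest when the ball is centered at $\mathbf w$. Hence
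$$\mathbb E|\mathbf w-\mathbf u|^{-(D-1/2)}\le\int_0^1Dr^{-1/2}\,dr=2D.$$
The variable $\Delta_{T+1}$ is determined by $\mathbf u$ and the first $T$ steps. Independence under $\mathbb P_0$ gives
$$\mathbb E_{\mathbb P}\big[\Delta_{T+1}^{-(D-1/2)}/Z_T\big]\le\mathbb E_{\mathbb P_0}\big[\Delta_{T+1}^{-(D-1/2)}\big]\le1+2D(T+1).$$
By Eq. (6) and $\Delta_T\ge\Delta_{T+1}$,
$$\mathbb E_{\mathbb P}\Big[\Delta_{T+1}^{-(D-1)}\exp\Big(-\sum_{t<T}\iota_t\Big)\Big]\le3D(T+1).\tag{8}$$

Apply Jensen's inequality to Eq. (8), and use $T+1\le2^T$ and $|\mathbf e_T|\ge\Delta_{T+1}$. The result is
$$-(D-1)\,\mathbb E\log|\mathbf e_T|\le T(\mathbb E\iota_0+\log2)+\log(3D),$$
which proves the bound in expectation.

By Markov's inequality and the Borel–Cantelli lemma, the variable inside Eq. (8) is almost surely at most $(T+1)^3$ for all large $T$. The law of large numbers for the $\iota_t$ then gives the almost sure bound. $\square$

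**Label noise.** Gaussian label noise of variance $\sigma^2$ acts as one more standard Gaussian input coordinate, with query $(\mathbf w_t,\sigma)$ and target $(\mathbf u,0)$. Reveal the whole gradient in $\mathbb R^{D+1}$, and apply Appendices B.1–B.3 in that dimension. The enlarged errors are at least $|\mathbf e_t|$, so Eq. (6) holds with the original $\Delta_T$. The volume bound in $\mathbb R^D$ is unchanged.

**Proof of Proposition 4.** Reveal only the directions, so that $Z_T=\prod_{t<T}cB_t^{(S-1)/2}$. The same change of measure gives $\mathbb E[|\mathbf e_T|^{-(D-1)}/Z_T]\le\mathbb E|\mathbf u|^{-(D-1)}=D$. Conclude as above, using Eq. (7). $\square$

## C Proof of Theorem 2

### C.1 Parameters

Put $\ell=\log D$, $h=\ell-10\log\ell$ and $r=S+h$. Choose
$$K=\lceil\ell^4\rceil,\qquad b=\left\lfloor\frac{Dh}{rK}\right\rfloor,\qquad\delta=\frac1{8\ell}.\tag{9}$$
Throughout, $D$ is large and all estimates are uniform over $1\le S\le\ell^2$. We have $r\le2\ell^2$ and $S/r\ge1/\ell$. With $m=Kb$ and $\tau=b/D$, it follows that
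$$\frac D\ell\le\frac{DS}r\le D-m\le\frac{DS}r+K,\qquad \tau\ge\frac1{16\ell^5},\qquad\tau r^2\le\frac2\ell.\tag{10}$$

Generate the gradients by Eq. (1) from i.i.d. pairs $(q,\xi)$. Let $\mathcal F_j$ be the history before round $j$, and let $\mathbf e^{(j)}=\mathbf w^{(j)}-\mathbf u$.

The case $\mathbf u=0$ is trivial. Otherwise all $\mathbf e^{(j)}$ are almost surely nonzero, because $d_j\ge D-m\ge1$ and $\bar{\mathbf g}_j$ has a density given $\mathcal F_j$.

Let $\boldsymbol\varepsilon_j$ collect the errors $\varepsilon$ of Eq. (3) from the rounds $k$ with $\max(0,j-K)\le k<j$. Define
$$X_j=\mathbb E|\mathbf e^{(j)}|^2,\qquad Y_j=\delta^{-2}\,\mathbb E|\boldsymbol\varepsilon_j|^2.$$
Then $Y_0=0$. Since $m\le D\le n$, Eq. (3) gives
$$Y_j\le\theta\max_{\max(0,j-K)\le k<j}X_k,\qquad\theta:=\frac{2S}{D\delta^2}\le\frac{128\ell^4}D.\tag{11}$$

### C.2 One Round

For $j\ge K$, we have $\mathbf y_j=V_j\mathbf u+\boldsymbol\varepsilon_j$ and $\tilde V_j^+V_j=I_D-P_j$. Thus
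$$\mathbf e^{(j+1)}=\tilde V_j^+\boldsymbol\varepsilon_j+P_j\big(\mathbf e^{(j)}-\lambda_j\bar{\mathbf g}_j\big).\tag{12}$$
The two terms are orthogonal, and the first has norm at most $|\boldsymbol\varepsilon_j|/\delta$.

The projection $P_j$ is $\mathcal F_j$-measurable, and $\bar{\mathbf g}_j$ is a fresh gradient with batch size $bS$. By Proposition 1, the conditional mean square of the second term is
$$(1-\lambda_j)^2|P_j\mathbf e^{(j)}|^2+\frac{\lambda_j^2}{bS}\Big(|P_j\mathbf e^{(j)}|^2+d_j|\mathbf e^{(j)}|^2\Big)\le\frac{d_j+1}{d_j+1+bS}|\mathbf e^{(j)}|^2.$$
Set $d=D-m+K$ and $\rho_0=(1+\frac{bS}{d+1})^{-1}$. Splitting according to whether $d_j\le d$ gives
$$X_{j+1}\le\rho_0X_j+Y_j+\mathbb E\big[|\mathbf e^{(j)}|^2\,\mathbf 1\{d_j>d\}\big].\tag{13}$$

### C.3 The Rank of the Window

The rows of $V_j$ are $\mathbf z_i^{\rm T}/\sqrt{Q_i}$. By Eq. (1), $\mathbf z_i-\xi_i$ is parallel to the error at the query point, and the window contains only $K$ query points. Hence
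$$V_j={\rm diag}(Q_i^{-1/2})(\Xi+F),$$
where $\Xi$ has i.i.d. standard Gaussian entries and ${\rm rank}\,F\le K$. Weyl's inequality holds however $F$ depends on $\Xi$. With singular values in decreasing order, it gives
$$\sigma_{m-K}(V_j)\ge\frac{\sigma_m(\Xi)}{\max_i\sqrt{Q_i}}.$$

Davidson & Szarek (2001, Theorem II.13) show that, for $m\le D$ and $s\ge0$,
$$\mathbb P\big(\sigma_m(\Xi)\le\sqrt D-\sqrt m-s\big)\le\exp(-s^2/2).$$
By Eq. (10), $\sqrt D-\sqrt m\ge\sqrt D/(2\ell)$. So $\sigma_m(\Xi)\ge\sqrt D/(4\ell)$, except with probability at most $\exp(-D/(32\ell^2))$. Also, $\mathbb E\exp(Q_i/4)=2^{n/2}\le2^D$, so $\mathbb P(Q_i>4D)\le2^D\exp(-D)$.

Outside these events, $\sigma_{m-K}(V_j)\ge\delta$, and therefore $d_j\le d$. The variables $\Xi$ and $Q_i$ are independent of $\mathcal F_{j-K}$, so
$$\mathbb P(d_j>d\mid\mathcal F_{j-K})\le\exp\big(-D/(40\ell^2)\big).\tag{14}$$

We also need to control the error on this rare event. Let $M_j=|\mathbf e^{(j)}|^2+\delta^{-2}|\boldsymbol\varepsilon_j|^2$, and let $Q_j^*$ be the largest $Q$ in round $j$. Eqs. (2) and (3) give $|\hat{\mathbf g}|\le Q|\mathbf e|$ and $|\varepsilon|\le(1+Q)|\mathbf e|$. Together with Eq. (12), these imply
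$$M_{j+1}\le G_jM_j,\qquad G_j:=2b\delta^{-2}(1+Q_j^*)^2.$$
This also holds for $j<K$, when the point does not move.

Each $G_j$ is independent of $\mathcal F_j$, and $\mathbb EG_j^2\le4b^3\delta^{-4}\,\mathbb E(1+Q)^4\le D^8$. Apply the Cauchy–Schwarz inequality conditionally on $\mathcal F_{j-K}$, and use Eq. (14):
$$\mathbb E\big[|\mathbf e^{(j)}|^2\mathbf 1\{d_j>d\}\big]\le D^{4K}\exp\big(-D/(80\ell^2)\big)\,\mathbb EM_{j-K}\le D^{-3}(X_{j-K}+Y_{j-K}).\tag{15}$$

### C.4 Solving the Recursion

Let $\rho=\exp(-b\underline R)=\exp(-\tau(r-1))$. By Eq. (10), $bS/(d+1)\ge\tau r-o(\tau)$ and $(\tau r)^2=o(\tau)$. Consequently
$$\rho_0\le1-\tau r+o(\tau),\qquad\rho\ge1-\tau r+\tau,\qquad\rho^{-K}\le\exp(h)=D\ell^{-10}.$$

We claim that $X_k\le|\mathbf u|^2\rho^{k-K}$ for all $k$. This is clear for $k\le K$. Suppose that it holds up to some $j\ge K$. Eqs. (11), (13) and (15) give
$$\frac{X_{j+1}}{|\mathbf u|^2\rho^{j-K}}\le\rho_0+\theta\rho^{-K}+2D^{-3}\rho^{-2K}\le\rho_0+\frac{128}{\ell^6}+\frac2D.$$
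The last two terms are $o(\tau)$ by Eq. (10). The right-hand side is therefore at most $\rho$, which proves the claim.

After $T$ gradients, the algorithm is at $\mathbf w^{(j)}$ with $j=\lfloor T/b\rfloor$. Since $b\le D/K\le D-m$, we have $(j-K)b\ge T-b-m\ge T-D$. The theorem follows. $\square$

## D Proofs of Theorem 3 and the Corollaries

### D.1 Proof of Theorem 3

We reveal more than the theorem allows, in a way that preserves the following property. Given the observations after $t$ steps, $\mathbf u$ is uniform on a sphere of radius $r$ centered at $\mathbf c$ in an affine space $\mathbf c+U$, where $\dim U=d=D-2t$. This holds at $t=0$. Let $\mathbf w$ be the next query.

*First observation.* Choose a unit vector $\mathbf a\in U$ whose span contains the projection of $\mathbf w-\mathbf c$ onto $U$. Reveal $\mathbf a^{\rm T}\mathbf u$. The posterior is uniform on a sphere with center $\mathbf c'=\mathbf c+\mathbf a\mathbf a^{\rm T}(\mathbf u-\mathbf c)$, direction space $U'=U\cap\mathbf a^\perp$ and some radius $r'$. The conditional mean of $r'^2$ is $(1-1/d)r^2$. Since $\mathbf w-\mathbf c'\perp U'$, the value $|\mathbf e|^2=|\mathbf w-\mathbf c'|^2+r'^2$ is now known.

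*Second observation.* Reveal $\mathbf z$ from Eq. (1), together with $\mathbf z^{\rm T}\mathbf u$. These determine $\sqrt q=\mathbf z^{\rm T}\hat{\mathbf e}$, the gradient, and the minibatch loss $q|\mathbf e|^2/(2S)$. On the current sphere, the likelihood in Eq. (4) depends on $\mathbf u$ only through $\mathbf z^{\rm T}\mathbf u$. The posterior is therefore uniform on a slice of that sphere. The slice has direction space $U'\cap\mathbf z^\perp$, almost surely of dimension $d-2$. Call its radius $r''$.

Let $\mathbf f=(\mathbf c'-\mathbf u)/r'$, which is the direction of the projection of $\mathbf e$ onto $U'$. Write the projection of $\mathbf z$ onto $U'$ as $\alpha\mathbf f+\mathbf z_\perp$, with $\mathbf z_\perp\perp\mathbf f$. Then
$$r''^2=r'^2\big(1+\alpha^2/|\mathbf z_\perp|^2\big)^{-1}.$$

Condition on $\mathbf u$ and the past. The space $U'\cap\mathbf f^\perp$ is orthogonal to both $\mathbf e$ and $\mathbf f$. By Eq. (1), $\mathbf z_\perp$ is therefore a standard Gaussian vector in dimension $d-2$, independent of $\alpha$. Moreover,
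$$\mathbb E\alpha^2=S(\mathbf f^{\rm T}\hat{\mathbf e})^2+1-(\mathbf f^{\rm T}\hat{\mathbf e})^2\le S,\qquad\mathbb E|\mathbf z_\perp|^{-2}=\frac1{d-4}.$$
By Jensen's inequality, one step multiplies the expected squared radius by at least
$$\Big(1+\frac1{d-1}\Big)^{-1}\Big(1+\frac S{d-4}\Big)^{-1}.$$
During the first $T$ steps, $d-4\ge D'$. Finally, the posterior mean squared error of any estimate is at least the squared radius. $\square$

### D.2 Proof of Corollary 1

Let $\ell=\log D$ and $R_0=\log(1+S/D)+\ell/D$. Theorem 1 gives
$$R\le\frac D{D-1}\Big(R_0+\frac{13}D\Big)=\big(1+O(1/\ell)\big)R_0.$$
If $S\le\ell^2$, Theorem 2 gives $R\ge R_0-(10\log\ell+1)/D$, and we have $R_0\ge\ell/D$. If $S>\ell^2$, DNM gives $R\ge R_0-(\ell+1)/D$, and we have $R_0\ge\ell^2/(2D)$ for large $D$. In both cases the relative error is $O((\log\ell)/\ell)$. $\square$

### D.3 Proof of Corollary 2

For the upper bound, DNM attains the first entry of the minimum. Theorem 2 attains the second when $S\le(\log D)^2$. For larger $S$, the first entry is the smaller one.

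For the lower bound, suppose that $\mathcal E_T\le\epsilon$. Since $\mathcal E_0=1$, we have $T\ge1$. If $T\le D/5$, then $D'\ge D/2$, and Theorem 3 gives
$$\log(1/\epsilon)\le2T\log(1+2S/D)\le4T\log(1+S/D).$$
If $T>D/5$, then Theorem 1 gives, for large $D$ and an absolute constant $C_0$,
$$\log(1/\epsilon)\le C_0T\max\Big\{\log(1+S/D),\ \frac{\log D}D\Big\}.$$
When the first term is the maximum, $T$ is at least a constant times the first entry. Otherwise this inequality, combined with $T>D/5$, shows that $T$ is at least a constant times the second entry. $\square$
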